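# On Pseudoaffine Maps Defined on Lattices and Other Wide Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A map $T$ is pseudoaffine if both $T$ and $-T$ are pseudomonotone. On the whole space such a map is known to have the form $g(x)(Ax+u)$ with $g$ positive and $A$ skew-symmetric. We ask what remains of this on a discrete domain such as $\mathbb Z^n$. We find the general form of pseudoaffine maps on every *wide* set, i.e., every set whose asymptotic cone contains $q$ or $-q$ for each vector $q$. On such a set the known form persists whenever the values of $T$ span at least three dimensions. The only other maps take their values in a plane and arise from families of pairwise crossing half-lines. They exist exactly when some planar projection of the domain is not dense. In particular they exist on $\mathbb Z^n$ for all $n\ge2$, whereas for $n\ge3$ every pseudoaffine map on the complement of a bounded set extends to $\mathbb R^n$.

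*Keywords:* Pseudomonotone map, pseudoaffine map, integer lattice, asymptotic cone

*2020 Mathematics Subject Classification:* 26B25, 47H05, 52A10

## 1. Introduction

Pseudomonotone maps in the sense of Karamardian [7] generalize the gradients of pseudoconvex functions. In the same way, pseudoaffine maps generalize the gradients of pseudolinear functions. They were studied in [2] in connection with variational inequalities, and those defined on the whole space were classified in [1].

The definition involves only pairs of points, so it makes sense on any set $X\subseteq\mathbb R^n$. A map $T:X\to\mathbb R^n$ is *pseudoaffine* if $T$ and $-T$ are pseudomonotone, that is, if

$$\operatorname{sgn}\langle T(x),y-x\rangle=\operatorname{sgn}\langle T(y),y-x\rangle\qquad\forall x,y\in X. \tag{1}$$

We call $T$ *standard* if there exist a skew-symmetric linear map $A$, a vector $u$ and a positive function $g$ such that

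$$T(x)=g(x)(Ax+u)\qquad\forall x\in X. \tag{2}$$

Bianchi, Hadjisavvas and Schaible proved the following:

**Theorem 1.1.** [1, Theorem 1.4] *A map $T:\mathbb R^n\to\mathbb R^n$ is pseudoaffine if and only if it is standard.*

Thus the standard maps on $X$ are exactly those which have a pseudoaffine extension to $\mathbb R^n$.

Related results are known in other fields. Fishburn [4] and Nakamura [8] give conditions under which preferences on a convex set of lotteries are represented by a skew-symmetric bilinear form. A smooth pseudoaffine map without zeros generates a one-dimensional metric foliation, and such foliations of spaces of constant curvature were classified by Gromoll and Grove [5]. These results, like the proof of Theorem 1.1, rely on the presence of segments in the domain.

We ask whether segments are needed. *Is every pseudoaffine map on $\mathbb Z^n$ standard? If not, what is the general form of such maps?* On $\mathbb Z^n$ continuity means nothing, and the products in (1) need not vanish for any pair $x\ne y$. One might therefore expect that the values of $T$ can be perturbed freely. We show that this is not so.

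The asymptotic cone $X_\infty$ is the closed cone of all limits $\lim t_kx_k$ with $x_k\in X$ and $t_k\to0^+$. We call $X$ *wide* if

$$X_\infty\cup(-X_\infty)=\mathbb R^n.$$

Lattices of full rank, half-spaces and complements of bounded sets are wide. So is any sequence which tends to infinity, however fast, and whose directions are dense in the unit sphere.

One more notion is needed. By a *plane* we mean a two-dimensional linear subspace $\Pi$. We write $P$ for the orthogonal projection on $\Pi$, and $J$ for either of the two rotations of $\Pi$ by a right angle. Let $\mathbb R^{++}=(0,+\infty)$. A *fan* on a set $Y\subseteq\Pi$ assigns to each $y\in Y$ a unit vector $d(y)\in\Pi$ in such a way that the open half-lines

$$y-\mathbb R^{++}d(y)\quad\text{and}\quad y'-\mathbb R^{++}d(y')$$

intersect whenever $d(y)\ne d(y')$. The fan is *proper* if three of the lines $L_y=y+\mathbb R\,d(y)$ bound a triangle.

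Our main result is the following.

**Theorem 1.2.** *Let $X\subseteq\mathbb R^n$, $n\ge2$, be wide. A map $T:X\to\mathbb R^n$ is pseudoaffine if and only if one of the following mutually exclusive statements holds:*

*a) $T$ is standard.*

*b) $T(x)=g(x)\,Jd(Px)$ for all $x\in X$, where $g$ is a positive function, $\Pi$ is a plane and $d$ is a proper fan on $P(X)$.*

*In particular, a pseudoaffine map on $X$ whose values span at least three dimensions is standard.*

We can also say exactly when the second case occurs.

**Theorem 1.3.** *Let $X\subseteq\mathbb R^n$, $n\ge2$, be wide. Every pseudoaffine map on $X$ is standard if and only if, for every plane $\Pi$, the projection $P(X)$ is dense in $\Pi$.*

Three consequences follow. The second recalls the extension theorem of Hartogs in complex analysis.

**Corollary 1.4.** *A non-standard pseudoaffine map on $\mathbb Z^n$ takes its values in a plane containing a nonzero integer vector. Every such plane occurs.*

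**Corollary 1.5.** *Let $B\subseteq\mathbb R^n$ be bounded. If $n\ge3$, every pseudoaffine map on $\mathbb R^n\setminus B$ has a pseudoaffine extension to $\mathbb R^n$. If $n=2$ and $B$ has an interior point, this is false.*

**Corollary 1.6.** *Suppose that $X\subseteq\mathbb R^3$ has finitely many points in each ball and is not contained in a hyperplane. Every pseudoaffine map on $X$ is standard if and only if $X$ has distance zero from every straight line.*

The sufficiency in Theorem 1.2 is easy. In case a) it follows from $\langle A(y-x),y-x\rangle=0$. For case b), note that for $v,w\in\Pi$ and $\kappa=\langle Jv,w\rangle$,

$$Py-Px=\lambda w-\mu v\ \Longrightarrow\ \langle Jv,y-x\rangle=\lambda\kappa,\quad\langle Jw,y-x\rangle=\mu\kappa. \tag{3}$$

Take $v=d(Px)$ and $w=d(Py)$. If $v=w$, then (1) is obvious. Otherwise the hypothesis of (3) holds with $\lambda,\mu>0$, and (1) follows.

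For the necessity we pass to limits along sequences tending to infinity. Eilat and Klartag [3] use such limits, in a different problem, to recover a Riemannian surface exactly from the distances in a net. In our problem the limits produce a skew-symmetric map $A$ for which any two of the lines $-Ax+\mathbb R\,T(x)$, $T(x)\neq0$, intersect or are parallel. The two cases of Theorem 1.2 then reflect the classical fact that pairwise intersecting lines are concurrent or coplanar.

Section 2 contains two elementary lemmas. In Section 3 we construct fans and show that wideness cannot be omitted. In Section 4 we study the limits at infinity and find $A$ when the values of $T$ lie in a plane. Section 5 does the same in the remaining case. The results above are proved in Section 6.

Throughout, $n\ge2$, hyperplanes are affine, and $sp(S)$ is the subspace generated by $S$. Given $T:X\to\mathbb R^n$, we set $X'=\{x\in X:T(x)\ne0\}$.

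## 2. Elementary properties of pseudoaffine maps on wide sets

Note that $X$ is wide if and only if every vector is a limit $\lim t_kx_k$ with $x_k\in X$, $t_k\ne0$ and $t_k\to0$.

**Lemma 2.1.** *Let $X$ be wide.*

*a) For every hyperplane $H$, the set $X\setminus H$ is wide. In particular, $X$ is not covered by finitely many hyperplanes.*

*b) If $T$ is pseudoaffine on $X$ and not identically zero, then $X'$ is wide.*

**Proof.** a) If $t_kx_k\to q$, $t_k\to0$ and $q$ is not parallel to $H$, then $x_k\notin H$ for large $k$. Hence the closed set $(X\setminus H)_\infty\cup-(X\setminus H)_\infty$ is dense in $\mathbb R^n$.

b) Fix $x\in X'$. By (1), every zero $z$ of $T$ lies in the hyperplane $\langle T(x),z-x\rangle=0$. Now apply a). □

The next lemma allows us to disregard signs and zeros when we prove (2).

**Lemma 2.2.** *Let $X$ be wide and let $T$ be pseudoaffine and not identically zero. Let $F(x)=Ax+u$, where $A$ is skew-symmetric and $(A,u)\ne(0,0)$. If $F(x)\in\mathbb R\,T(x)$ for all $x\in X'$, then $T$ is standard.*

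**Proof.** Write $F(x)=\mu(x)T(x)$ for $x\in X'$. The zeros of $F$ lie in a hyperplane, so $X''=\{x\in X':\mu(x)\ne0\}$ is wide. For $z\in X$ and $x\in X''$ we have $\langle F(z),x-z\rangle=\langle F(x),x-z\rangle$. Hence, by (1),

$$\operatorname{sgn}\langle F(z),x-z\rangle=\operatorname{sgn}\mu(x)\cdot\operatorname{sgn}\langle T(z),x-z\rangle. \tag{4}$$

Since $X''$ is not contained in a hyperplane, it follows that $F(z)=0$ if and only if $T(z)=0$. In particular $X''=X'$.

Given $z,z'\in X'$, choose $x\in X'$ with $\langle T(z),x-z\rangle\ne0$ and $\langle T(z'),x-z'\rangle\ne0$. By (4), both $\mu(z)$ and $\mu(z')$ have the sign of $\mu(x)$. Thus $\mu$ has constant sign, and after replacing $F$ by $-F$ if necessary, it is positive. We take $g=1/\mu$ on $X'$ and $g=1$ elsewhere. □

Taking $A=0$, we see that a pseudoaffine map on a wide set is standard whenever $\dim sp(T(X))\le1$.

## 3. Fans and non-standard maps

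**Proposition 3.1.** *Let $X$ be any set not contained in a hyperplane. A map of the form b) in Theorem 1.2 is not standard.*

**Proof.** Suppose that it also has the form (2). Then $Ax+u\in\Pi$ for all $x\in X$, hence for all $x\in\mathbb R^n$. So $u\in\Pi$ and the range of $A$ lies in $\Pi$. By skew-symmetry, $A=\gamma JP$ for some $\gamma\in\mathbb R$. Thus $d(y)$ is a positive multiple of $\gamma y+J^{-1}u$ for each $y\in P(X)$. If $\gamma=0$, the lines $L_y$ are parallel. Otherwise they all pass through $-\gamma^{-1}J^{-1}u$. In neither case is the fan proper. □

The lines in the next construction form an outwardly simple line family in the sense of Hammer and Sobczyk [6].

**Proposition 3.2.** *Let $Y\subseteq\Pi$ have at least three points. There exists a proper fan on $Y$ if and only if $Y$ is not dense in $\Pi$.*

**Proof.** Let $d$ be a fan whose lines $L_{y_1},L_{y_2},L_{y_3}$ bound a triangle $\Delta$. Suppose that some $y\in Y$ is interior to $\Delta$. The half-line $y+\mathbb R^{++}d(y)$ leaves $\Delta$ at a point of some $L_{y_i}$, and this is the only common point of $L_y$ and $L_{y_i}$. Hence $d(y)\ne d(y_i)$, while $y-\mathbb R^{++}d(y)$ misses $L_{y_i}$. This contradicts the definition of a fan, so $Y$ is not dense.

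Conversely, let $V$ be an open disc disjoint from $Y$, and let $y_1,y_2,y_3\in Y$ be distinct. Choose $c\in V$ on none of the lines joining two of the $y_i$. Draw the three lines from the $y_i$ to $c$, and rotate the third slightly about $y_3$. We obtain lines through $y_1,y_2,y_3$ which bound a closed triangle $\Delta\subseteq V$.

Call *cevian* any segment joining a vertex of $\Delta$ to a point of the opposite closed side. The sides of $\Delta$ are cevians, and any two cevians intersect. Every $y\notin\Delta$ lies on the prolongation of a cevian. Indeed, two of its barycentric coordinates have a nonnegative product, and the line joining $y$ to the remaining vertex meets the side opposite to that vertex.

For each $y\in Y$ choose such a cevian, using the three sides for $y_1,y_2,y_3$. Let $d(y)$ be the unit vector for which $y-\mathbb R^{++}d(y)$ contains the chosen cevian. Then $d$ is a proper fan. □

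The same construction in homogeneous coordinates shows that Theorems 1.2 and 1.3 fail for sets which are not wide.

**Example 3.3.** Let $X$ consist of the points of $\mathbb R^3$ whose coordinates are nonzero and not all of the same sign. For $x\in X$ let $i(x)$ be the index of the coordinate whose sign differs from the other two, and set $T(x)=e_{i(x)}\times x$.

Since $\langle T(x),x\rangle=0$, condition (1) says that $\operatorname{sgn}\langle T(x),y\rangle=-\operatorname{sgn}\langle T(y),x\rangle$. This is clear if $i(x)=i(y)$. Otherwise we may assume by cyclic symmetry that $i(x)=1$ and $i(y)=2$. Then

$$\langle T(x),y\rangle=x_2y_3-x_3y_2,\qquad\langle T(y),x\rangle=x_1y_3-x_3y_1$$

have the signs of $x_3y_3$ and $-x_3y_3$ respectively. So $T$ is pseudoaffine, and its values span $\mathbb R^3$. It is not standard, since in (2) each component of $Ax+u$ would vanish on an open set.

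All planar projections of $X$ are dense, because the closure of $X$ contains the coordinate planes and thus meets every line. Moreover, a linear change of variables makes the two missing octants as thin as we please. So in $\mathbb R^3$ the conclusion can fail when an arbitrarily small open set of directions is missing.

## 4. Behaviour of pseudoaffine maps at infinity

In this section and the next, $X$ is wide, $T$ is pseudoaffine on $X$, and $\dim sp(T(X))\ge2$. Multiplying by a positive function, we assume that $\|T(x)\|=1$ on $X'$. Let $D$ be the closure of $T(X')$, and set

$$U=\{q\in\mathbb R^n:\langle a,q\rangle>0>\langle a',q\rangle\text{ for some }a,a'\in D\}.$$

In this definition $D$ may be replaced by $T(X')$. The set $U$ is open and invariant under multiplication by nonzero scalars. It is nonempty, since it contains $a-a'$ for any distinct $a,a'\in D$.

For $q\in U$, let $G_0(q)$ be the set of all limits

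$$b=\lim\operatorname{sgn}(t_k)\,T(z_k),\qquad\text{where } z_k\in X',\ \ 0\ne t_k\to0,\ \ t_kz_k\to q. \tag{5}$$

By Lemma 2.1, $G_0(q)$ is a nonempty subset of $D\cup(-D)$. Also, $G_0(\lambda q)=\operatorname{sgn}(\lambda)G_0(q)$ for $\lambda\ne0$.

**Lemma 4.1.** *Let $q\in U$ and $b\in G_0(q)$.*

*a) If $x,y\in X'$ and $\langle T(y),q\rangle>0>\langle T(x),q\rangle$, then $\langle b,y-x\rangle\le0$.*

*b) $\langle b,q\rangle=0$.*

*c) If $p\in U$ and $a\in G_0(p)$, then $\langle a,q\rangle\langle b,p\rangle\le0$.*

**Proof.** Take $z_k,t_k$ as in (5), and set $b_k=\operatorname{sgn}(t_k)T(z_k)$ and $\beta_k=\langle b_k,z_k\rangle$. Let $x\in X'$ satisfy $\langle T(x),q\rangle\ne0$. For large $k$, the number $t_k\langle T(x),z_k-x\rangle$ has the sign of $\langle T(x),q\rangle$. By (1), so does

$$t_k\langle T(z_k),z_k-x\rangle=|t_k|\,(\beta_k-\langle b_k,x\rangle).$$

As $q\in U$, both signs occur as $x$ varies. Hence $(\beta_k)$ is bounded below and above. If $\beta$ is a limit point of this sequence, then

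$$\langle T(x),q\rangle\,(\beta-\langle b,x\rangle)\ge0\qquad\forall x\in X'. \tag{6}$$

Under the assumptions of a), this gives $\langle b,y\rangle\le\beta\le\langle b,x\rangle$. Part b) follows from $\langle b,q\rangle=\lim t_k\beta_k$.

For c), let $a=\lim\operatorname{sgn}(s_k)T(x_k)$ with $s_kx_k\to p$ and $s_k\to0$. Multiplying (6) at $x_k$ by $|s_k|$, we get

$$\langle\operatorname{sgn}(s_k)T(x_k),q\rangle\,(s_k\beta-\langle b,s_kx_k\rangle)\ge0.$$

Passing to the limit yields c). □

When the values of $T$ lie in a plane, the limits are easily determined.

**Proposition 4.2.** *Suppose that $sp(T(X))$ is a plane $\Pi$. Then for one of the two choices of $J$ we have $G_0(q)=\{JPq/\|Pq\|\}$ for all $q\in U$.*

**Proof.** For $q\in U$ we have $Pq\ne0$. By Lemma 4.1 b), each $b\in G_0(q)$ equals $\sigma JPq/\|Pq\|$ with $\sigma=\pm1$. Likewise, let $a=\tau JPp/\|Pp\|\in G_0(p)$. By Lemma 4.1 c),

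$$\sigma\tau\langle JPp,Pq\rangle^2\ge0.$$

So $\sigma=\tau$ whenever $Pp$ and $Pq$ are linearly independent. Since $U$ is open, any two of its points can be compared in this way with a third. Thus the sign is always the same. □

## 5. The case where the values of T span at least three dimensions

The aim of this section is the following counterpart of Proposition 4.2.

**Proposition 5.1.** *Suppose that $\dim sp(T(X))\ge3$. There exists a skew-symmetric linear map $A$ such that $Aq\ne0$ and $G_0(q)=\{Aq/\|Aq\|\}$ for all $q$ in a dense subset of $U$.*

We cannot apply Theorem 1.1 directly. The map $G_0$ may be multivalued, it is defined only on $U$, and the strict inequalities of (1) were lost in the limit. The next three lemmas remove these obstacles.

Let $\Omega$ be the interior of the closure of $U$. Let $G$ be the multivalued map on $\Omega$ whose graph is the closure of the graph of $G_0$ in $\Omega\times\mathbb R^n$. Each $G(q)$ is a nonempty subset of $D\cup(-D)$, and $G(\lambda q)=\operatorname{sgn}(\lambda)G(q)$ for $\lambda\ne0$. By Lemma 4.1,

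$$\langle b,q\rangle=0,\qquad\langle a,q\rangle\langle b,p\rangle\le0\qquad\forall p,q\in\Omega,\ a\in G(p),\ b\in G(q). \tag{7}$$

Let $R$ be the set of $p\in\Omega$ for which $G(p)$ has a single element, and call this element $S(p)$. By compactness,

$$p_k\to p\in R,\quad a_k\in G(p_k)\quad\Longrightarrow\quad a_k\to S(p). \tag{8}$$

In particular, $S$ is continuous on $R$. Part a) of the next lemma uses a perturbation argument similar to that of [1, Lemma 2.3].

**Lemma 5.2.** *a) Let $p\in R$, $q\in\Omega$ and $b\in G(q)$. If $\langle S(p),q\rangle\ne0$, then $\operatorname{sgn}\langle b,p\rangle=-\operatorname{sgn}\langle S(p),q\rangle$.*

*b) If $q\in\Omega\setminus R$, there is a nonempty open set $W\subseteq\Omega$ such that $\langle a,q\rangle=0$ for all $p\in W$ and $a\in G(p)$.*

*c) $R$ is dense in $\Omega$.*

**Proof.** a) Suppose that $\langle S(p),q\rangle>0$; the other case is analogous. By (8), $\langle a',q\rangle>0$ for all $a'\in G(p')$ with $p'$ near $p$. By (7), $\langle b,p'\rangle\le0$ for all $p'$ near $p$. Since $b\ne0$, this forces $\langle b,p\rangle<0$.

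b) Let $b,b'\in G(q)$ be distinct, and set

$$W=\{p\in\Omega:\langle b,p\rangle>0>\langle b',p\rangle\}.$$

Since $b,b'$ are unit vectors orthogonal to $q$, the set $W$ contains $q+\varepsilon(b-b')$ for small $\varepsilon>0$. For $p\in W$ and $a\in G(p)$, relation (7) gives both $\langle a,q\rangle\le0$ and $\langle a,q\rangle\ge0$.

c) Choose a dense sequence $(p_j)$ in $\Omega$ and vectors $a_j\in G(p_j)$. By b), $\Omega\setminus R$ is covered by the countably many hyperplanes $a_j^\perp$. Hence it has measure zero. □

We now show that the exceptional points lie in a small subspace. Set

$$N=\{q\in\mathbb R^n:\langle S(p),q\rangle=0\ \ \forall p\in R\}.$$

**Lemma 5.3.** *The subspace $N$ has codimension at least two, and $\Omega\setminus N\subseteq R$.*

**Proof.** If all values of $S$ were multiples of one vector $a\ne0$, then (7) would give $R\subseteq a^\perp$, contrary to Lemma 5.2 c). This proves the first assertion.

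Let $q\in\Omega\setminus R$ and let $W$ be as in Lemma 5.2 b). Fix $p_0\in W\cap R$ and set $a_0=S(p_0)$. Consider any $p\in R$ with $\langle a_0,p\rangle\ne0$. Such points are dense in $R$ and $S$ is continuous. So, in order to prove $q\in N$, it suffices to show that $\langle S(p),q\rangle=0$.

Let $\varepsilon_k\to0^+$ and choose a vector in $G(p_0+\varepsilon_kp)$ for each large $k$. These vectors converge to $a_0$ by (8). One of the closed sets $D$, $-D$ contains infinitely many of them, and therefore contains $a_0$. Hence we can find $\varepsilon>0$ and

$$p_1=p_0+\varepsilon p\in W,\qquad a_1\in G(p_1),$$

such that $a_0,a_1$ both lie in $D$ or both lie in $-D$. Since $\langle a_0,p_1\rangle\ne0=\langle a_1,p_1\rangle$, the vectors $a_0,a_1$ are linearly independent.

We claim that $S(p)\in sp(a_0,a_1)$. Otherwise there exists $r\in\mathbb R^n$ with

$$\langle a_0,r\rangle>0,\qquad\langle S(p),r\rangle>0,\qquad\langle a_1,r\rangle<0.$$

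By the choice of $a_0$ and $a_1$, we have $r\in U$. Take $b\in G(r)$. Then $\langle b,p_0\rangle\le0$ by (7), and $\langle b,p\rangle<0$ by Lemma 5.2 a). Hence $\langle b,p_1\rangle<0$. Together with $\langle a_1,r\rangle<0$, this contradicts (7), and the claim is proved.

Since $p_0,p_1\in W$, both $a_0$ and $a_1$ are orthogonal to $q$. Therefore so is $S(p)$. □

**Lemma 5.4.** *If $\dim sp(T(X))\ge3$, then $\Omega=\mathbb R^n$.*

**Proof.** The complement of $U$ is $C\cup(-C)$, where $C=\{q:\langle a,q\rangle\ge0\ \ \forall a\in D\}$ is closed. Suppose that $U$ is not dense. Then $C$ has an interior point $e$, and $\langle a,e\rangle\ne0$ for all $a\in D\cup(-D)$.

Choose linearly independent $v_1,v_2,v_3\in D$. Let $U_0\subseteq U$ be the set of $q$ for which the three numbers $\langle v_i,q\rangle$ include a positive one and a negative one. It is the inverse image, under a linear surjection, of $\mathbb R^3$ with two opposite closed octants removed. So it is open, symmetric and connected.

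As $N$ has codimension at least two, $U_0\setminus N$ is also nonempty, symmetric and connected. By Lemma 5.3, the function $p\mapsto\langle S(p),e\rangle$ is defined on this set. It is continuous, odd and nowhere zero, which is impossible. □

**Proof of Proposition 5.1.** By Lemmas 5.3 and 5.4 we can define $\widetilde S$ on $\mathbb R^n$ by $\widetilde S=S$ outside $N$ and $\widetilde S=0$ on $N$. Then $\langle\widetilde S(p),p\rangle=0$ and

$$\operatorname{sgn}\langle\widetilde S(p),q\rangle=-\operatorname{sgn}\langle\widetilde S(q),p\rangle\qquad\forall p,q\in\mathbb R^n. \tag{9}$$

Indeed, if $p,q\notin N$ this follows from Lemma 5.2 a). If $p$ or $q$ lies in $N$, both products vanish.

For $v\in\mathbb R^{n-1}$, let $\Sigma(v)$ consist of the first $n-1$ coordinates of $\widetilde S(v,1)$. Since $\widetilde S(v,1)$ is orthogonal to $(v,1)$,

$$\widetilde S(v,1)=\big(\Sigma(v),-\langle\Sigma(v),v\rangle\big),\qquad\langle\widetilde S(v,1),(w,1)\rangle=\langle\Sigma(v),w-v\rangle.$$

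By (9), $\Sigma$ is pseudoaffine on $\mathbb R^{n-1}$. By Theorem 1.1, $\Sigma(v)=g(v)(Bv+c)$ with $g$ positive and $B$ skew-symmetric. Hence

$$\widetilde S(v,1)=g(v)A(v,1),\qquad A=\begin{pmatrix}B&c\\-c^{\mathsf T}&0\end{pmatrix}.$$

Since $S(\lambda q)=\operatorname{sgn}(\lambda)S(q)$, we obtain $Aq\ne0$ and $S(q)=Aq/\|Aq\|$ for every $q\notin N$ with nonzero last coordinate. If in addition $q\in U$, then $\emptyset\ne G_0(q)\subseteq\{S(q)\}$. Such points are dense in $U$. □

## 6. Line properties and proofs of the main results

We now return from infinity to the points of $X$. Under the assumptions of Section 4, let $A$ be the map given by Proposition 5.1, or $A=JP$ in the case of Proposition 4.2.

**Proposition 6.1.** *If $x,y\in X'$ and $T(x)\ne T(y)$, there exist $\lambda,\mu\ge0$ such that*

$$A(y-x)=\lambda T(y)-\mu T(x). \tag{10}$$

*In particular, any two of the lines $l_x=-Ax+\mathbb R\,T(x)$, $x\in X'$, intersect or are parallel.*

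**Proof.** The set $Q=\{q:\langle T(y),q\rangle>0>\langle T(x),q\rangle\}$ is an open subset of $U$, and it contains $T(y)-T(x)$. For $q$ in a dense subset of $Q$ we have $Aq/\|Aq\|\in G_0(q)$. Lemma 4.1 a) then gives $\langle Aq,y-x\rangle\le0$, that is,

$$\langle A(y-x),q\rangle\ge0.$$

By continuity this holds on the closure of $Q$, which is $\{q:\langle T(y),q\rangle\ge0\ge\langle T(x),q\rangle\}$ because $Q$ is nonempty. Farkas' lemma yields (10). The point $-Ax+\mu T(x)=-Ay+\lambda T(y)$ lies on both $l_x$ and $l_y$. □

**Proof of Theorem 1.2.** Sufficiency was shown in Section 1, and the two cases exclude each other by Proposition 3.1. Let $T$ be pseudoaffine. By the remark after Lemma 2.2, we may suppose that $\dim sp(T(X))\ge2$. We normalize $T$ as in Section 4.

*Case 1: $\dim sp(T(X))\ge3$.* Choose $x_1,x_2,x_3\in X'$ with $T(x_1),T(x_2),T(x_3)$ linearly independent. Let $u$ be the common point of $l_{x_1}$ and $l_{x_2}$.

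Suppose that $u\notin l_x$ for some $x\in X'$, and let $E$ be the two-dimensional affine subspace containing $u$ and $l_x$. Any line through $u$ which meets $l_x$ or is parallel to it lies in $E$. By Proposition 6.1, $l_{x_1}$ and $l_{x_2}$ lie in $E$, so $T(x)\in sp(T(x_1),T(x_2))$. In particular $x=x_3$ is impossible, and thus $u\in l_{x_3}$. But then $l_{x_3}$ lies in $E$ as well, contrary to linear independence.

Hence all the lines $l_x$ pass through $u$. This means that $Ax+u\in\mathbb R\,T(x)$ for all $x\in X'$. By Lemma 2.2, $T$ is standard.

*Case 2: $sp(T(X))$ is a plane $\Pi$.* Here $A=JP$. For $x\in X'$ set $d_x=J^{-1}T(x)$ and $M_x=Px+\mathbb R\,d_x$. If all the lines $M_x$ pass through a point $c$, then $JPx-Jc\in\mathbb R\,T(x)$ on $X'$, and $T$ is standard by Lemma 2.2. Suppose from now on that they have no common point. We verify b) in four steps.

First, $T$ has no zeros. Indeed, if $T(z)=0$, then (1) gives $\langle Jd_x,Pz-Px\rangle=0$. So $Pz\in M_x$ for all $x\in X'$, which was excluded.

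Second, $d_x$ depends only on $Px$. Let $Px=Py$. For every $z\in X$ we have $\langle T(z),z-x\rangle=\langle T(z),z-y\rangle$, so by (1)

$$\langle T(x),z-x\rangle\langle T(y),z-y\rangle\ge0.$$

Since $X$ is wide, it follows that $\langle T(x),q\rangle\langle T(y),q\rangle\ge0$ for all $q$. Taking $q=T(x)-T(y)$, we get $T(x)=T(y)$. Thus we may write $d_x=d(Px)$.

Third, $d$ is a fan. Let $d_x\ne d_y$, so that $Px\ne Py$. By (10),

$$Py-Px=\lambda d_y-\mu d_x$$

with $\lambda,\mu\ge0$ not both zero. If $d_y=-d_x$, we may replace both $\lambda$ and $\mu$ by their mean, which is positive. Otherwise $\langle Jd_x,d_y\rangle\ne0$, and (1) and (3) show that $\lambda$ and $\mu$ have the same sign. In either case $Px-\mu d_x=Py-\lambda d_y$ with $\lambda,\mu>0$, as required.

Finally, the fan is proper. By Proposition 4.2 the set $D$ is infinite, so we can choose three pairwise nonparallel lines $M_x$. If no three lines of the fan bounded a triangle, these three would have a common point $c$. Any other line of the fan is nonparallel to at least two of them, so it would pass through $c$ too. This was excluded. □

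**Proof of Theorem 1.3.** By Theorem 1.2, a non-standard pseudoaffine map on $X$ exists if and only if some projection $P(X)$ carries a proper fan. Since $X$ is not contained in a hyperplane, each $P(X)$ has at least three points. Proposition 3.2 completes the proof. □

**Proof of Corollary 1.4.** By Theorem 1.2 and Proposition 3.2, the planes spanned by the values of non-standard maps are those in which $P(\mathbb Z^n)$ is not dense. By Kronecker's theorem, an additive subgroup of $\Pi$ fails to be dense if and only if some nonzero $v\in\Pi$ has integer scalar products with all its elements. Since $\langle v,Pz\rangle=\langle v,z\rangle$, in our case this means that $v\in\mathbb Z^n$. □

**Proof of Corollary 1.5.** The set $\mathbb R^n\setminus B$ is wide. For $n\ge3$ it projects onto every plane. For $n=2$ it is not dense if $B$ has an interior point. Apply Theorems 1.3 and 1.1. □

**Proof of Corollary 1.6.** In $\mathbb R^3$, the set $X$ has distance zero from every line if and only if all its planar projections are dense. If one projection is not dense, Propositions 3.2 and 3.1 provide a non-standard pseudoaffine map.

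If all are dense, then for every $q\ne0$ infinitely many points of $X$ lie within distance $1$ of the line $\mathbb Rq$. These points form an unbounded set, so $q$ or $-q$ belongs to $X_\infty$. Thus $X$ is wide, and Theorem 1.3 applies. □

**Remark 6.2.** For every $n\ge3$ there are discrete sets on which all pseudoaffine maps are standard. For each $k\in\mathbb N$ take a finite $1/k$-dense subset of the sphere of radius $k$ about the origin, and let $X$ be the union of these sets. Every line meets all large spheres, so it has distance zero from $X$. Hence $X$ is wide, its planar projections are dense, and Theorem 1.3 applies.

**Remark 6.3.** In proving Theorems 1.2 and 1.3 in dimension $n$, we used Theorem 1.1 only in dimension $n-1$, and not at all for $n=2$. On the other hand, Theorem 1.3 with $X=\mathbb R^n$ gives Theorem 1.1 in dimension $n$. By induction, the above arguments therefore also prove Theorem 1.1. This proof does not use invariance of domain, Borsuk's theorem or the fundamental theorem of projective geometry, all of which enter the proof in [1].

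## References

[1] M. Bianchi, N. Hadjisavvas, S. Schaible: On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone, J. Convex Analysis 10 (2003) 149–168.

[2] M. Bianchi, S. Schaible: An extension of pseudolinear functions and variational inequality problems, J. Optim. Th. Appl. 104 (2000) 59–71.

[3] M. Eilat, B. Klartag: Rigidity of Riemannian embeddings of discrete metric spaces, arXiv:2004.08621.

[4] P. C. Fishburn: Nontransitive measurable utility, J. Math. Psychology 26 (1982) 31–67.

[5] D. Gromoll, K. Grove: One-dimensional metric foliations in constant curvature spaces, in: Differential Geometry and Complex Analysis, Springer, Berlin (1985) 165–168.

[6] P. C. Hammer, A. Sobczyk: Planar line families. I, Proc. Amer. Math. Soc. 4 (1953) 226–233.

[7] S. Karamardian: Complementarity over cones with monotone and pseudomonotone maps, J. Optim. Th. Appl. 18 (1976) 445–454.

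[8] Y. Nakamura: Totally convex preferences for gambles, Math. Social Sci. 42 (2001) 295–305.
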